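\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ein}{e^{\mathrm{in}}}
\newcommand{\eout}{e^{\mathrm{out}}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\mk}{\mathrm{mark}}
\newcommand{\xmax}{x^{\max}}
\newcommand{\xmin}{x^{\min}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\title{Popular Critical Matchings and Flows\\ with Discrete Concave Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nasre, Nimbhorkar, Ranjan and Sarkar call a many-to-many matching \emph{critical} if it minimizes the total shortfall from the lower quotas. They show how to find a largest matching that is popular among the critical ones. We extend their theorem in three directions at once. The shortfall at a vertex may be replaced by any integer-valued M-concave objective, edges may have capacities written in binary, and the bipartite graph may be replaced by a directed network. Preferences are strict. A vertex compares two solutions through swaps that account for the change in its objective; this condition is automatic for ordinary quotas and cannot be dropped in general. Given value oracles and one feasible flow, we compute in polynomial time two popular critical flows. At every source and sink, one has the largest and the other the smallest load among all popular critical flows. With ordinary quotas at the sources and sinks and flow conservation elsewhere, $O(mn\log m)$ arithmetic operations suffice for $n$ vertices and $m$ arcs.
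\end{abstract}

\section{Introduction}\label{sec:intro}

We study markets in which a planner's requirements come first and the participants then choose, by majority, among the outcomes that meet those requirements best. Nasre, Nimbhorkar, Ranjan and Sarkar~\cite{NNRS} solve this problem for two-sided markets where each participant has one lower and one upper quota and each pair is matched at most once. Many applications need more. A hospital may require a minimum number of doctors in each speciality. A worker may divide a large number of hours among several firms. Goods may pass through intermediaries who have preferences and minimum volumes of their own. We give one algorithm that covers all of these.

An instance consists of a directed multigraph $D=(V,E)$ with $n$ vertices and $m$ arcs, without loops or isolated vertices. Each arc $e$ has a positive integer capacity $u_e$. Each vertex strictly ranks its entering arcs, and strictly ranks its leaving arcs. A \emph{flow} is an integer vector $x$ with $0\le x\le u$; conservation, where wanted, will be imposed through the objectives. A \emph{source} has no entering arc, a \emph{sink} has no leaving arc, and both are called \emph{terminals}. The \emph{load} $d_x(v)$ of a terminal $v$ is the total flow on its arcs. The instance is \emph{two-sided} if every vertex is a terminal. In that case the \emph{size} of $x$ is $|x|=\sum_e x_e$.

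As is usual for trading networks~\cite{HKNOW}, we view arc $e$ as $u_e$ units of a good, of which the head receives $x_e$ and the tail keeps the rest. So $e$ has an \emph{in-end} $\ein$ at its head and an \emph{out-end} $\eout$ at its tail. Let $S_v$ consist of the ends at $v$ and one more element $\bot_v$, and let $S=\bigcup_v S_v$. Let $r_v$ be the total capacity of the arcs at $v$. The \emph{holding vector} $\hat x\in\Z_{\ge0}^S$ of a flow $x$ is given by
\[
\hat x(\ein)=x_e,\qquad \hat x(\eout)=u_e-x_e,\qquad
\hat x(\bot_v)=r_v-\sum_{i\in S_v\setminus\{\bot_v\}}\hat x(i).
\]
We write $\hat x_v$ for its restriction to $S_v$, $\chi_i$ for a unit vector, and $\xi(X)$ for the sum of a vector $\xi$ over a set $X$. Every flow satisfies
\begin{equation}\label{eq:bot}
\sum_{v\in V}\hat x(\bot_v)=u(E).
\end{equation}

The requirements at $v$ are given by an \emph{objective} $f_v:\Z^{S_v}\to\Z\cup\{-\infty\}$. Its domain, the set where it is finite, consists of nonnegative vectors with sum $r_v$. We assume that $f_v$ is \emph{M-concave}~\cite{Murota}: for $\xi,\eta$ in the domain and $i$ with $\xi(i)>\eta(i)$, there is $j$ with $\xi(j)<\eta(j)$ and
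\begin{equation}\label{eq:exc}
f_v(\xi)+f_v(\eta)\le f_v(\xi-\chi_i+\chi_j)+f_v(\eta+\chi_i-\chi_j).
\end{equation}
At a terminal, this says that the objective is an M$^\natural$-concave function of the flows on its arcs.

\begin{definition}[Critical flow]
A flow $x$ is feasible if $F(x)=\sum_v f_v(\hat x_v)$ is finite. A feasible flow is critical if it maximizes $F$.
\end{definition}

Standard examples of M-concave objectives are the sums $\sum_C\varphi_C(\xi(C))$, where $C$ ranges over a laminar family and each $\varphi_C$ is concave. These express hard or soft quotas on nested classes of partners, flow conservation, bounds on throughput, and convex arc costs. A matroid constraint at a terminal is another example, and linear weights may always be added.

The simplest case is a \emph{quota network}. Here each non-terminal conserves flow and has objective $0$. Each terminal has integer quotas $0\le q^-(v)\le q^+(v)$, must satisfy $d_x(v)\le q^+(v)$, and has objective $-\max\{0,q^-(v)-d_x(v)\}$. Thus every $f_v$ is a concave function of the single coordinate $\bot_v$. The instances of~\cite{NNRS} are two-sided quota networks with unit capacities.

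\medskip
\noindent\textbf{Popularity:}
Let $x$ and $y$ be feasible flows. A \emph{swap} at $v$ is a pair $(i,j)$ of distinct elements of $S_v$, meaning that $v$ gives up a unit of $i$ for a unit of $j$. A \emph{correspondence from $x$ to $y$} is a family $c=(c_v)$ of multisets of swaps. In it, each $i\in S$ occurs $\max\{0,\hat x(i)-\hat y(i)\}$ times as a first entry and $\max\{0,\hat y(i)-\hat x(i)\}$ times as a second entry. The vote that a swap casts for $y$ is defined as follows.
\begin{itemize}
\item If $i$ and $j$ are both in-ends or both out-ends, the swap raises the flow on one arc and lowers it on another. Then $\vote(i,j)=+1$ if $v$ prefers the raised arc, and $\vote(i,j)=-1$ otherwise.
\item A swap $(\bot_v,\ein)$ or $(\eout,\bot_v)$ only raises the flow on $e$. We call it a \emph{gain}, and its vote is $+1$. The reverse of a gain is a \emph{loss}, and its vote is $-1$.
\item A swap from an out-end to an in-end gives $v$ one more purchase and one more sale. Its vote is $+2$, and the vote of its reverse is $-2$. These swaps do not occur at terminals.
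\end{itemize}
In all cases $\vote(j,i)=-\vote(i,j)$. Let $\Delta(y,x,c)$ be the sum of the votes of all swaps in $c$.

We call $c$ \emph{admissible} if the swaps at each vertex $v$, evaluated one at a time, account for the change in its objective:
\begin{equation}\label{eq:adm}
\sum_{(i,j)\in c_v}\bigl(f_v(\hat x_v-\chi_i+\chi_j)-f_v(\hat x_v)\bigr)\ \ge\ f_v(\hat y_v)-f_v(\hat x_v).
\end{equation}
An admissible correspondence always exists. To obtain one, apply~\eqref{eq:exc} repeatedly with $\xi=\hat x_v$, while $\eta$ moves from $\hat y_v$ to $\hat x_v$.

\begin{definition}[Popular critical flow]
A critical flow $x$ is popular if $\Delta(y,x,c)\le0$ for every critical flow $y$ and every admissible correspondence $c$ from $x$ to $y$.
\end{definition}

This agrees with the earlier definitions. In a quota network \emph{every} correspondence is admissible. Indeed, only the $k$ swaps involving $\bot_v$ contribute to~\eqref{eq:adm}, they all move that coordinate in the same direction, and $k(\varphi(t\pm1)-\varphi(t))\ge\varphi(t\pm k)-\varphi(t)$ for concave $\varphi$. So on the instances of~\cite{NNRS} we obtain exactly their notion of popularity. For matroid constraints with linear weights, \eqref{eq:adm} says only that each single swap preserves independence. These are Kamiyama's pairings~\cite{Kamiyama}, and they include the feasible pairings of~\cite{CKY}. For general objectives some restriction is needed. Appendix~\ref{app:example} shows that, with unrestricted correspondences, two classes per vertex already destroy existence.

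\medskip
\noindent\textbf{Our results:}
Let $U\ge2$ bound the capacities, and let $W\ge2$ bound the absolute values of the objectives on their domains.

\begin{theorem}\label{thm:main}
Consider an instance with strict preferences and integer-valued M-concave objectives that has a feasible flow. There are popular critical flows $\xmin$ and $\xmax$ such that
\[
d_{\xmin}(v)\ \le\ d_y(v)\ \le\ d_{\xmax}(v)
\]
for every terminal $v$ and every popular critical flow $y$. Given value oracles for the objectives and one feasible flow, both can be computed in time polynomial in $m$, $\log U$ and $\log W$.
\end{theorem}

For two-sided markets we obtain a rural hospitals property and a size guarantee. Together with Theorem~\ref{thm:main}, the next theorem extends Theorems~1--3 of~\cite{NNRS}.

\begin{theorem}\label{thm:size}
If the instance in Theorem~\ref{thm:main} is two-sided, then $\xmax$ has maximum size and $\xmin$ has minimum size among the popular critical flows. Every popular critical flow of maximum (minimum) size has the same loads as $\xmax$ (as $\xmin$). The computed flow $\xmax$ satisfies $|\xmax|\ge\frac23|y|$ for every critical flow $y$.
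\end{theorem}

For ordinary quotas, the number of operations does not depend on the capacities or the quotas.

\begin{theorem}\label{thm:fast}
In a quota network with strict preferences, $\xmin$ and $\xmax$ can be computed with $O(mn\log m)$ arithmetic operations.
\end{theorem}

The bound given in~\cite{NNRS} is $O(m^2)$, for two-sided instances with unit capacities. Finding a critical flow in a quota network includes the maximum flow problem, and our bound is within a logarithmic factor of Orlin's $O(mn)$ bound~\cite{Orlin} for that problem.

\medskip
\noindent\textbf{Challenges in the general setting:}
The algorithm of~\cite{NNRS} lets one side propose at increasing \emph{levels}. Three things prevent a direct extension. It uses one level for each unit of lower quota, which is exponentially many when quotas are large. It needs a proposing side, which a network does not have. Finally, it handles lower quotas by changing a vertex's capacity with the level, and a general objective has no single capacity to change.

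We take the vertices as one side of an auxiliary market and the \emph{arcs} as the other side. The vertices want high levels and the arcs want low levels. The way an arc breaks the tie between its two ends produces the votes for additional flow. The rank of $\bot_v$ in the order of $v$ decides whether we obtain $\xmax$ or $\xmin$. Each end turns out to use at most two levels, so $O(m)$ levels suffice for all capacities.

\medskip
\noindent\textbf{Related work:}
Popularity goes back to G\"ardenfors~\cite{Gardenfors}. The use of levels for popular matchings is due to Kavitha~\cite{Kavitha14}, who also treated critical vertices in the one-to-one case~\cite{Kavitha21}. Our dual values, which are linear in the level, follow this line of work. Brandl and Kavitha~\cite{BK} introduced the many-to-many voting rule. Lower quotas were studied by Nasre and Nimbhorkar~\cite{NN} and then in~\cite{NNRS}. Kamiyama~\cite{Kamiyama} and Cs\'aji, Kir\'aly and Yokoi~\cite{CKY} found largest popular matchings under matroid constraints. Cs\'aji~\cite{Csaji} obtained half-integral popular solutions in undirected non-bipartite graphs, a model different from ours.

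The closest result is that of Cs\'aji, Kir\'aly, Takazawa and Yokoi~\cite{CKTY}. For strict two-sided preferences, matroid constraints and \emph{linear} weights, they find a solution that is popular among those of maximum weight. They extend their results to M$^\natural$-concave objectives for \emph{one-sided} preferences only. Theorem~\ref{thm:main} provides a two-sided counterpart and, for integer weights, contains their two-sided theorem. Their model has unit capacities, so it represents an arc of capacity $u_e$ by $u_e$ elements. Our first step, which describes the optimal solutions by prices, is taken from their work.

For stability, large capacities were studied by Ba\"iou and Balinski~\cite{BB}, Dean and Munshi~\cite{DM}, and Iwata and Yokoi~\cite{IY}. Networks were studied by Ostrovsky~\cite{Ostrovsky} and by Fleiner~\cite{Fleiner}, who reduced stable flows to stable allocations. We use the algorithms of~\cite{DM,IY} as subroutines, together with an exchange theorem from~\cite{CKYapprox}. Our contribution is the auxiliary market and its analysis.

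\section{The algorithm}\label{sec:algo}

The algorithm first replaces each objective by a constraint, so that the critical flows are exactly the flows satisfying all the constraints. It then computes one stable allocation in the auxiliary market and forgets the levels.

We begin with the tools. A nonempty set of integer vectors is \emph{M-convex} if the function that is $0$ on it and $-\infty$ elsewhere is M-concave. The M-convex sets of nonnegative vectors are exactly the sets of bases, that is, maximal vectors, of integer polymatroids. We identify an integer polymatroid with its set of integer points.

\begin{fact}[\cite{Murota}, Chapters 6, 8 and 10; for (d) see also \cite{IMM}]\label{fact:dca}
Let $g$ and $g'$ be integer-valued M-concave functions.
\begin{enumerate}
\item[(a)] A point $\xi$ of the domain maximizes $g$ if and only if $g(\xi-\chi_i+\chi_j)\le g(\xi)$ for all $i,j$. The maximizers, if any, form an M-convex set. Both statements remain true after adding a linear function to $g$.
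\item[(b)] If a common point $\xi$ of the domains maximizes $g+g'$, then there is a vector $p$ such that $\xi$ maximizes both $g-\langle p,\cdot\rangle$ and $g'+\langle p,\cdot\rangle$.
\item[(c)] A linear function can be maximized over a bounded M-convex set, given by a membership oracle and one of its points, in time polynomial in the dimension and the logarithm of the diameter.
\item[(d)] If the domains are bounded and a common point is given, $g+g'$ can be maximized from value oracles in time polynomial in the dimension and the logarithms of the diameters and of the largest finite absolute value.
\end{enumerate}
\end{fact}

Let $P$ be an integer polymatroid whose ground set has a linear order $\succ$. For $z\in P$, let $z_{\succeq s}$ be obtained from $z$ by setting to zero all coordinates worse than $s$. We say that $(P,\succ)$ \emph{refuses} $s$ at $z$ if
\[
z_{\succeq s}+\chi_s\notin P .
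\]
Equivalently, $z+\chi_s\notin P$, and $z+\chi_s-\chi_{s'}\in P$ holds only for $s'\succeq s$. Given two ordered polymatroids on one ground set, a vector lying in both is a \emph{stable allocation} if every element is refused by at least one of them.

\begin{fact}[Iwata and Yokoi~\cite{IY}]\label{fact:IY}
Two ordered integer polymatroids on $N$ elements have an integer stable allocation. One can be found in $O(N^3\gamma)$ time, where $\gamma$ is the time to compute a saturation or exchange capacity.
\end{fact}

These capacities can be computed by submodular function minimization. Hence polynomial-time rank oracles suffice for Fact~\ref{fact:IY}.

\subsection{Describing the critical flows}

For each vertex $v$, let $Q_v\subseteq\Z_{\ge0}^{S_v}$ be an M-convex set of vectors with sum $r_v$. We call $(Q_v)$ a \emph{description} if the following two conditions hold.
\begin{enumerate}
\item[(D1)] A flow $x$ is critical if and only if $\hat x_v\in Q_v$ for all $v$.
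\item[(D2)] For critical $x$ and $y$, a correspondence $c$ from $x$ to $y$ is admissible if and only if $\hat x_v-\chi_i+\chi_j\in Q_v$ for all $v$ and all $(i,j)\in c_v$.
\end{enumerate}

\begin{lemma}\label{lem:desc}
Under the assumptions of Theorem~\ref{thm:main}, we can find in polynomial time a critical flow $x^\circ$ and membership oracles for a description.
\end{lemma}

\begin{proof}
The function $g(\xi)=\sum_v f_v(\xi_v)$ on $\Z^S$ is M-concave. The set
\[
R=\Bigl\{\xi\in\Z^S:\ \xi(\ein)+\xi(\eout)=u_e\text{ for all }e,\quad \sum_v\xi(\bot_v)=u(E)\Bigr\}
\]
is M-convex, and so is its nonnegative part, which is bounded. The points of $R$ in the domain of $g$ are the holding vectors of the feasible flows. Fact~\ref{fact:dca}(d) therefore gives a critical flow $x^\circ$.

By Fact~\ref{fact:dca}(b), there is $p$ such that $\hat x^\circ$ maximizes $g-\langle p,\cdot\rangle$ and also maximizes $\langle p,\cdot\rangle$ over $R$. Since $R$ has no sign constraints, $p(\ein)=p(\eout)$ for every $e$, and all the values $p(\bot_v)$ are equal. These equalities and the inequalities
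\[
p(j)-p(i)\ \ge\ f_v(\hat x^\circ_v-\chi_i+\chi_j)-f_v(\hat x^\circ_v)\qquad(v\in V,\ i,j\in S_v)
\]
thus form a feasible system of difference constraints. We compute a solution $p$ by shortest paths.

Put $f_v^p(\xi)=f_v(\xi)-\sum_{i\in S_v}p(i)\xi(i)$, and let $Q_v$ be the set of maximizers of $f_v^p$. By Fact~\ref{fact:dca}(a), $Q_v$ is M-convex and contains $\hat x_v^\circ$. Membership can be tested with one evaluation of $f_v$.

By~\eqref{eq:bot} and the equalities on $p$, the value $\langle p,\hat x\rangle$ is the same for all flows. So a flow is critical if and only if it maximizes $\sum_v f^p_v(\hat x_v)$. Since $x^\circ$ maximizes every term, (D1) follows.

Replacing $f_v$ by $f_v^p$ changes both sides of~\eqref{eq:adm} by the same amount. For critical $x$ and $y$, the right side then becomes zero, and each term on the left is at most zero. Hence~\eqref{eq:adm} holds exactly when all these terms vanish. This is (D2).
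\end{proof}

Fix a description. Let $P$ be the integer polymatroid on $S$ whose set of bases is $\prod_vQ_v$. Its rank function is $\rho(X)=\max\{\xi(X):\xi\in\prod_vQ_v\}$, which we can evaluate by Fact~\ref{fact:dca}(c).

\subsection{The auxiliary market}

Let $L$ be a positive integer. The elements of the auxiliary market are called \emph{positions}. There is a position $(i,\ell)$ for every end $i$ and every integer \emph{level} $\ell$ with $-L\le\ell\le L$. There is also one position $(\bot_v,0)$ for every vertex $v$. We think of a nonnegative integer vector $z$ on the positions as placing $z(s)$ \emph{units} on position $s$. Its \emph{projection} $\bar z\in\Z^S$ is given by $\bar z(i)=\sum_\ell z(i,\ell)$.

\medskip
\noindent\textbf{The vertex side} has the polymatroid $\{z\ge0:\bar z\in P\}$. It prefers higher levels. Within a level it uses the order in Table~\ref{tab:order}, which has a \emph{max} version and a \emph{min} version. Among the in-ends at a vertex, a preferred arc comes earlier. Among the out-ends at a vertex, a preferred arc comes \emph{later}, because holding an out-end means not sending flow. Remaining ties involve different vertices and are broken arbitrarily. From now on $\succ$ denotes this order.

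\medskip
\noindent\textbf{The arc side} has the polymatroid given by $\bar z(\ein)+\bar z(\eout)\le u_e$ for every arc $e$ and $\bar z(\bot_v)\le r_v+1$ for every vertex $v$. It prefers lower levels, and within a level it prefers in-ends to out-ends. Its order is otherwise arbitrary. An arc is \emph{full} if its constraint holds with equality.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
side & preferred levels & order within a level, best first\\
\hline
vertex side, max version & higher & in-ends, elements $\bot_v$, out-ends\\
vertex side, min version & higher & in-ends, out-ends, elements $\bot_v$\\
arc side & lower & in-ends, out-ends\\
\hline
\end{tabular}
\caption{The orders of the auxiliary market. The elements $\bot_v$ occur only at level $0$.}
\label{tab:order}
\end{table}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute a description by Lemma~\ref{lem:desc}.
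\item Build the auxiliary market with $L=4m+1$. Use the max version for $\xmax$ and the min version for $\xmin$.
\item Compute an integer stable allocation $z$ by Fact~\ref{fact:IY}.
\item Return the flow $x$ with $x_e=\bar z(\ein)$.
\end{enumerate}

There are $O(m^2)$ positions, and both rank functions can be evaluated in polynomial time. So the algorithm runs in the time claimed in Theorem~\ref{thm:main}. The following lemma collects the consequences of stability that we use.

\begin{lemma}\label{lem:basic}
Let $z$ be an integer stable allocation of the auxiliary market, for any $L$.
\begin{enumerate}
\item[(a)] The vertex side refuses every position $(\bot_v,0)$.
\item[(b)] Let $s$ be a position of an end of $e$. If $e$ is not full, or if the arc side prefers $s$ to the position of some unit of $e$, then the vertex side refuses $s$.
\item[(c)] The units of any one end lie on at most two levels.
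\end{enumerate}
\end{lemma}

\begin{proof}
Since $\bar z\in P$, we have $\bar z(\bot_v)\le r_v$, so the arc side does not refuse $(\bot_v,0)$. In (b), fewer than $u_e$ units of $e$ are at least as good as $s$ for the arc side, so it does not refuse $s$. Stability gives (a) and (b).

For (c), suppose that $i$ has units on levels $\ell$ and $\ell'\ge\ell+2$, and let $s=(i,\ell+1)$. By (b), the vertex side refuses $s$. But $z_{\succeq s}$ omits the units on $(i,\ell)$. Hence the projection of $z_{\succeq s}+\chi_s$ is at most $\bar z$ and lies in $P$, a contradiction.
\end{proof}

\section{Criticality of the output}\label{sec:crit}

Call an integer stable allocation $z$ \emph{complete} if every arc is full and $\bar z$ is a base of $P$. In that case $\bar z=\hat x$ for the flow $x$ of Step~4, and $x$ is critical by (D1).

\begin{lemma}\label{lem:crit}
If $L=4m+1$, every integer stable allocation $z$ is complete.
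\end{lemma}

\begin{proof}
There are $2m$ ends. By Lemma~\ref{lem:basic}(c), at most $4m$ nonzero levels carry a unit. So some positive level and some negative level are empty.

Let $h\ne0$ be an empty level, and let $\zeta\in P$ be the projection of the part of $z$ above level $h$. Let $E_h$ consist of the arcs that are not full or have a unit above level $h$. Let $X$ consist of both ends of every arc in $E_h$, together with all elements $\bot_v$ if $h<0$. The support of $\zeta$ lies in $X$.

We claim that $\zeta+\chi_i\notin P$ for every $i\in X$. If $i$ is an end, the vertex side refuses $(i,h)$ by Lemma~\ref{lem:basic}(b). Since level $h$ is empty, $z_{\succeq(i,h)}$ projects to $\zeta$, and the claim follows. If $i=\bot_v$, then $h<0$ and the projection of $z_{\succeq(\bot_v,0)}$ is at most $\zeta$. The claim then follows from Lemma~\ref{lem:basic}(a).

Thus $\zeta$ is maximal among the vectors of $P$ supported on $X$. All such vectors have sum $\rho(X)$, so
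\begin{equation}\label{eq:gap}
\bar z(X)\ \ge\ \zeta(X)=\rho(X)\ \ge\ \hat x^\circ(X).
\end{equation}

First take $h>0$. Then $\hat x^\circ(X)=u(E_h)$, so~\eqref{eq:gap} shows that all arcs of $E_h$ are full. The other arcs are full by the definition of $E_h$.

Now take $h<0$. Then $S\setminus X$ consists of the ends of the arcs outside $E_h$, and so $\bar z(S\setminus X)=u(E\setminus E_h)=\hat x^\circ(S\setminus X)$. Adding~\eqref{eq:gap} gives $\bar z(S)\ge\hat x^\circ(S)=\rho(S)$. Hence $\bar z$ is a base.
\end{proof}

\section{Popularity of the output}\label{sec:pop}

In this section the description and $L$ are arbitrary, $z$ is a complete stable allocation, and $x$ is its flow. Fix a critical flow $y$. We first assign levels to the units in which $y$ differs from $x$.

For every $i\in S$ with $\hat x(i)>\hat y(i)$, choose any $\hat x(i)-\hat y(i)$ of the units that $z$ places on $i$, and call them \emph{old}. Create \emph{new} units as follows.
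\begin{itemize}
\item For each old unit on $(\eout,\ell)$, create a new unit on $(\ein,\ell)$.
\item For each old unit on $(\ein,\ell)$, create a new unit on $(\eout,\ell-1)$.
\item If $\hat y(\bot_v)>\hat x(\bot_v)$, create $\hat y(\bot_v)-\hat x(\bot_v)$ new units on $(\bot_v,0)$.
\end{itemize}
The second rule may use level $-L-1$. For the analysis, we extend the polymatroid and order of the vertex side to this level by the same rules, with $z=0$ there. The two ends of $e$ hold $u_e$ units under both flows. Therefore each $j\in S$ receives exactly $\max\{0,\hat y(j)-\hat x(j)\}$ new units.

\begin{lemma}\label{lem:new}
The vertex side refuses the position of every new unit.
\end{lemma}

\begin{proof}
For $(\bot_v,0)$ this is Lemma~\ref{lem:basic}(a). For a position $t$ on level $-L-1$, it holds because $z_{\succeq t}=z$ and $\bar z$ is a base. In every other case the arc side prefers the position of the new unit to that of the old unit that created it, and Lemma~\ref{lem:basic}(b) applies.
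\end{proof}

A bijection between the old and the new units at each vertex induces a correspondence from $x$ to $y$. Call a correspondence \emph{downward} if it is induced by bijections in which the position $s$ of every old unit and the position $t$ of its partner satisfy $s\succ t$.

\begin{lemma}\label{lem:down}
Every admissible correspondence from $x$ to $y$ is downward.
\end{lemma}

\begin{proof}
Assign the old units to the first entries of the swaps, and the new units to the second entries, in any way that respects the elements of $S$. Suppose a swap $(i,j)$ receives positions $s$ and $t$ with $t\succ s$. Then $z_{\succeq t}$ omits the old unit on $s$, so the projection of $z_{\succeq t}+\chi_t$ is at most $\hat x-\chi_i+\chi_j$. This vector lies in $P$ by (D2), contradicting Lemma~\ref{lem:new}. Since $i\ne j$, we have $s\ne t$, and so $s\succ t$.
\end{proof}

\subsection{A dual certificate}

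We give each position a value $\alpha$, used for old units, and a value $\beta$, used for new units:
\begin{align*}
\alpha(\ein,\ell)&=2\ell-1, & \alpha(\eout,\ell)&=2\ell, & \alpha(\bot_v,0)&=\kappa,\\
\beta(\ein,\ell)&=2\ell, & \beta(\eout,\ell)&=2\ell+1, & \beta(\bot_v,0)&=\kappa.
\end{align*}
Here $\kappa=0$ in the max version and $\kappa=-1$ in the min version. We \emph{mark} the gains in the max version and the losses in the min version. Let $\mk(c)$ be the number of marked swaps in $c$.

\begin{lemma}\label{lem:dual}
Every downward correspondence $c$ satisfies $\Delta(y,x,c)+\mk(c)\le0$.
\end{lemma}

\begin{proof}
The $\alpha$-value of an old unit on an end equals the $\beta$-value of the new unit that it creates. By~\eqref{eq:bot}, the elements $\bot_v$ together carry equally many old and new units. Hence the sum of $\alpha(s)-\beta(t)$ over all swaps of $c$ is zero.

It remains to consider one swap $(i,j)$, with positions $s=(i,\ell)\succ t=(j,\ell')$. We show that $\alpha(s)-\beta(t)\ge\vote(i,j)$, and that the difference is at least $1$ if the swap is marked.

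If $i$ and $j$ are ends of the same kind, then $\alpha(s)-\beta(t)=2(\ell-\ell')-1$. For $\ell>\ell'$ this is at least $1$. For $\ell=\ell'$ it is $-1$, and the order within a level shows that the vertex prefers the lowered arc, so the vote is $-1$.

If $i$ is an in-end and $j$ is an out-end, then $\ell\ge\ell'$ and $\alpha(s)-\beta(t)=2(\ell-\ell')-2\ge-2$. If $i$ is an out-end and $j$ is an in-end, then $\ell>\ell'$ and $\alpha(s)-\beta(t)=2(\ell-\ell')\ge2$. In both cases the bound equals the vote.

The swaps involving $\bot_v$ are listed below, with the restriction on levels that $s\succ t$ imposes.
\[
\begin{array}{l|c|cc|cc}
& & \multicolumn{2}{c|}{\text{max version}} & \multicolumn{2}{c}{\text{min version}}\\
\text{swap} & \text{vote} & \text{level} & \alpha(s)-\beta(t) & \text{level} & \alpha(s)-\beta(t)\\
\hline
(\bot_v,\ein) & +1 & \ell'\le-1 & \ge2 & \ell'\le-1 & \ge1\\
(\eout,\bot_v) & +1 & \ell\ge1 & \ge2 & \ell\ge0 & \ge1\\
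(\ein,\bot_v) & -1 & \ell\ge0 & \ge-1 & \ell\ge0 & \ge0\\
(\bot_v,\eout) & -1 & \ell'\le0 & \ge-1 & \ell'\le-1 & \ge0
\end{array}
\]
Each bound is as required. Summing over the swaps proves the lemma.
\end{proof}

Since $y$ was an arbitrary critical flow, Lemmas~\ref{lem:down} and~\ref{lem:dual} show that $x$ is a popular critical flow.

\subsection{Largest and smallest loads}

To show that $y$ is \emph{not} popular, we need swaps that are admissible when applied to $y$. Reversing an admissible correspondence need not give such swaps. We use the following exchange theorem. A base $I$ of a linearly ordered matroid is \emph{optimal} if every element outside $I$ is spanned by the elements of $I$ that are better than it.

\begin{fact}[Cs\'aji, Kir\'aly and Yokoi~\cite{CKYapprox}, Theorem 3]\label{fact:exchange}
Let $I$ be the optimal base of a linearly ordered matroid, and let $J$ be a base disjoint from $I$. There is a perfect matching between $I$ and $J$ such that, for each pair $(a,b)\in I\times J$ in it, $a$ is better than $b$ and $J-b+a$ is a base.
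\end{fact}

\begin{lemma}\label{lem:reverse}
There is a downward correspondence $c$ from $x$ to $y$ whose reverse is an admissible correspondence from $y$ to $x$.
\end{lemma}

\begin{proof}
Fix a vertex $v$. Let $O$ and $N$ be its old and new units, and let $C$ be the other units of $z$ at $v$. Call a subset of $C\cup O\cup N$ independent if the vector counting its units on each element of $S_v$ is at most some member of $Q_v$. This defines a matroid, by the augmentation property of integer polymatroids. The sets $C\cup O$ and $C\cup N$ have count vectors $\hat x_v$ and $\hat y_v$, so both are bases.

Order the units by their positions. Within a position, put the units of $z$ before the new units, and break the other ties arbitrarily. By Lemma~\ref{lem:new}, every new unit is spanned by the better units of $C\cup O$. After contracting $C$, the set $O$ is therefore the optimal base, and $N$ is a base disjoint from it.

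Use the matching of Fact~\ref{fact:exchange} as the bijection at $v$. An old and a new unit never share a position, so each pair has positions $s\succ t$. Moreover, its swap $(i,j)$ satisfies $\hat y_v-\chi_j+\chi_i\in Q_v$. By (D2), the reverse correspondence is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have shown that Algorithm~1 runs in polynomial time and returns a popular critical flow $x$. Let $y$ be any popular critical flow. Take $c$ from Lemma~\ref{lem:reverse}, and let $c'$ be its reverse. By the popularity of $y$ and Lemma~\ref{lem:dual},
\[
0\ \ge\ \Delta(x,y,c')=-\Delta(y,x,c)\ \ge\ \mk(c).
\]
So $c$ has no marked swap. At a terminal $v$, the difference $d_y(v)-d_x(v)$ is the number of gains in $c_v$ minus the number of losses. In the max version there are no gains, so $d_y(v)\le d_x(v)$. In the min version there are no losses, so $d_y(v)\ge d_x(v)$.
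\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
In a two-sided instance, the size of a flow is half the sum of its loads. All the statements except the last therefore follow from Theorem~\ref{thm:main}.

Let $x=\xmax$, let $y$ be critical, and put $k=|y|-|x|$. Take a downward correspondence $c$, which exists by Lemma~\ref{lem:reverse}. Its gains minus its losses number $2k$. So these swaps contribute $2k$ votes, and $\mk(c)\ge2k$. Each other swap has vote at least $-1$ and removes one unit of the flow $x$ at one end of an arc. There are at most $2|x|$ such swaps. Lemma~\ref{lem:dual} gives $4k-2|x|\le0$, that is, $|y|\le\frac32|x|$.
\end{proof}

\section{A faster algorithm for quota networks}\label{sec:fast}

The arguments of Section~\ref{sec:pop} apply to any complete stable allocation. To prove Theorem~\ref{thm:fast}, it is enough to find one quickly. We show that in a quota network the sets $Q_v$ have a simple form and $L=n+1$ suffices.

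\begin{lemma}\label{lem:box}
In a quota network, $O(mn\log m)$ operations suffice to find a set $K$ of ends and integers $0\le\lo_v\le\hi_v\le r_v$ such that the sets
\[
Q_v=\{\xi\in\Z_{\ge0}^{S_v}:\ \xi(S_v)=r_v,\ \ \xi(K\cap S_v)=0,\ \ \lo_v\le\xi(\bot_v)\le\hi_v\}
\]
form a description.
\end{lemma}

\begin{proof}
Add a super-source joined to every source, and a super-sink joined from every sink. For a terminal $v$, use two parallel arcs: one of capacity $q^-(v)$ and cost $-1$, and one of capacity $q^+(v)-q^-(v)$ and cost $0$. The original arcs have cost $0$. The critical flows are the restrictions to $E$ of the minimum-cost flows of unrestricted value.

Every simple augmenting path has cost $-2$, $-1$ or $0$. So the primal-dual method needs at most two maximum flow computations, each taking $O(mn\log m)$ operations~\cite{ST}. Add an uncapacitated return arc of cost $0$, and compute optimal potentials by shortest paths.

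By complementary slackness, a feasible circulation is optimal exactly when the arcs of positive reduced cost are empty and those of negative reduced cost are saturated. Put $\ein$ in $K$ if $e\in E$ must be empty, and put $\eout$ in $K$ if $e$ must be saturated. The conditions on the two added arcs at a terminal confine its load, and hence $\hat x(\bot_v)$, to an interval. At a non-terminal, conservation fixes $\hat x(\bot_v)$. This gives (D1).

Each $Q_v$ consists of the integer points of a box with a fixed sum, so it is M-convex. A swap from $\hat x_v\in Q_v$ towards $\hat y_v\in Q_v$ stays in the box. Since every correspondence in a quota network is admissible, (D2) holds.
\end{proof}

We now use the ordinary stable allocation problem~\cite{BB}. Its input is a bipartite graph with node quotas, edge capacities and strict preferences over edges. An allocation is stable if every unsaturated edge is \emph{refused} by an endpoint, meaning that this endpoint fills its quota with edges that are at least as good. For integer data, Dean and Munshi~\cite{DM} find an integer stable allocation in $O(M\log M)$ operations, where $M$ is the number of edges.

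Parallel edges can be removed with the gadget of Cechl\'arov\'a and Fleiner~\cite{CF}, which we recall for capacities. Replace an edge $vw$ of capacity $b$ by a cycle $p_0p_1\cdots p_5$ and the edges $vp_0$ and $p_3w$. All new quotas and capacities equal $b$. Node $p_k$ ranks $p_{k+1}$ first and $p_{k-1}$ last, with indices modulo $6$. Nodes $v$ and $w$ rank their new edges in place of $vw$.

In a stable allocation every $p_k$ is full, since otherwise $p_{k-1}p_k$ is unsaturated and neither endpoint refuses it. So $p_0p_1$ and $p_2p_3$ carry the same amount $a$, and $p_3p_4$ and $p_5p_0$ carry the same amount $a'$. Both outer edges then carry $b-a-a'$, which we assign to $vw$. If $a>0$, then $p_3$ uses its worst edge, so $w$ refuses. If $a'>0$, then $p_0$ uses its worst edge, so $v$ refuses. The resulting allocation is therefore stable.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Take the description of Lemma~\ref{lem:box}, and let $L=n+1$. Give each $v\in V$ the quota $b_v=r_v-\lo_v$, and give each $e\in E$ the quota $u_e$. If $i\notin K$ is the end of $e$ at $v$, each position $(i,\ell)$ becomes an edge between $v$ and $e$ of capacity $u_e+1$. Such an edge is never saturated. The position $(\bot_v,0)$ becomes an edge of capacity $\hi_v-\lo_v$ between $v$ and a private node of quota $r_v+1$. Preferences are as in Section~\ref{sec:algo}. There are $O(mn)$ edges, so we find an integer stable allocation $z'$ in $O(mn\log m)$ operations.

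We claim that $z'$ fills every node of $V\cup E$. Let $x^\circ$ be a critical flow. Define the \emph{cutoff} of $v\in V$ to be $-\infty$ if $v$ is not full. Otherwise it is the lowest level of a unit at $v$, or $+\infty$ if $b_v=0$. Since $L=n+1$, some positive level and some negative level are not cutoffs.

For such a level $h$, let $V_h$ be the set of vertices with cutoff above $h$. Let $E_h$ be the set of arcs that are not full or have a unit above level $h$. If $i\notin K$ is an end of an arc in $E_h$, then that arc does not refuse $(i,h)$, so the vertex of $i$ does. Its cutoff is at least $h$, and hence above $h$. Thus
\begin{equation}\label{eq:closed}
\text{every end outside $K$ of an arc in $E_h$ lies at a vertex of $V_h$.}
\end{equation}

First take $h>0$. The vertices of $V_h$ are full, and all their units lie above level $h$, hence on arcs of $E_h$. So these arcs receive at least $b(V_h)$ units. By~\eqref{eq:closed}, the vector $\hat x^\circ$ places all $u(E_h)$ units of these arcs at $V_h$, which gives $u(E_h)\le b(V_h)$. Therefore the arcs of $E_h$ are full, and so all arcs are full.

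Now take $h<0$. A vertex $v\notin V_h$ does not refuse $(\bot_v,0)$, and neither does its private node. That edge is therefore saturated, and it carries $\hi_v-\lo_v\ge\hat x^\circ(\bot_v)-\lo_v$ units. The arcs outside $E_h$ are full and have no unit above level $h$, so all their $u(E\setminus E_h)$ units lie at $V\setminus V_h$. By~\eqref{eq:closed}, $\hat x^\circ$ places at most this many units on the ends at $V\setminus V_h$. Adding these comparisons, $z'$ gives $V\setminus V_h$ at least $b(V\setminus V_h)$ units. So all vertices are full, and the claim holds.

Obtain $z$ from $z'$ by adding $\lo_v$ units on each position $(\bot_v,0)$. Every arc is full and $\bar z_v\in Q_v$ for every $v$. It remains to check that each position $s=(i,\ell)$, with $i\in S_v$, is refused in the auxiliary market. If $i\in K$, or if $i=\bot_v$ and its edge is saturated, the vertex side refuses $s$ by the definition of $Q_v$. If the arc of $i$ refuses $s$ in $z'$, then the arc side refuses it in $z$.

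In the remaining case, $v$ refuses $s$ in $z'$. Then $z_{\succeq s}$ contains all the units at $v$, except possibly the $\lo_v$ added ones, and these are missing only if $\bar z(\bot_v)=\lo_v$ and $i\ne\bot_v$. A member of $Q_v$ that dominates the projection of $z_{\succeq s}+\chi_s$ on $S_v$ would therefore dominate $\bar z_v+\chi_i$, whose sum is $r_v+1$. This is impossible, so the vertex side refuses $s$.

Hence $z$ is a complete stable allocation. By Section~\ref{sec:pop}, the two versions yield $\xmax$ and $\xmin$.
\end{proof}

\section{Conclusion}

For strict preferences and admissible correspondences, popular critical flows exist in every feasible network with M-concave vertex objectives. Two of them attain the extreme loads at all terminals simultaneously. They can be found in polynomial time with capacities in binary, and in strongly polynomial time in quota networks.

Our objective is a sum over the vertices, and some restriction of this kind is needed. Already in the one-to-one case, it is NP-hard to decide whether some matching of size at least $k$ is popular among all matchings of size at least $k$~\cite{CKTY}. Our general time bound is only weakly polynomial, and we leave open whether its dependence on $U$ and $W$ can be reduced.

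\appendix
\section{Why correspondences must be restricted}\label{app:example}

Take a source $a$, a sink $b$, and four parallel arcs $1,2,3,4$ of capacity one. Both vertices have upper quota two. Vertex $a$ ranks the arcs in the order $1,2,3,4$ and has the classes $\{1,2\}$ and $\{3,4\}$. Vertex $b$ ranks them in the order $2,1,4,3$ and has the classes $\{1,4\}$ and $\{2,3\}$. The objective of a vertex is minus the number of its classes that carry no flow, which is M-concave. The critical flows are $M=\{1,3\}$ and $N=\{2,4\}$.

Each vertex can pair $M$ with $N$ in two ways. The votes for $M$ are as follows.
\[
\begin{array}{c|cc}
\text{pairing} & a & b\\
\hline
1\leftrightarrow2,\ \ 3\leftrightarrow4 & +2 & -2\\
1\leftrightarrow4,\ \ 3\leftrightarrow2 & 0 & 0
\end{array}
\]
If $a$ uses the first pairing and $b$ the second, then $M$ wins by two votes. With the opposite choices, $N$ wins by two votes. So with unrestricted correspondences neither critical flow is popular. Every swap here respects the upper quotas, so requiring the swaps to be feasible does not help. Condition~\eqref{eq:adm} allows only the first of these two choices, in which each vertex compares arcs of the same class. Under it, $M$ is popular.

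\end{document}
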